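# Quickest detection in coupled systems with signals of finite energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the detection of the first change in a system of $N$ coupled sensors that share a common Itô signal, with delay and time to false alarm both measured by Kullback–Leibler divergence. When the signal has infinite energy almost surely, the minimum of $N$ CUSUMs is known to be asymptotically within $\log N$ of the optimal delay $J^*$. We determine how much of this remains when the energy may be finite. The same bound holds if the pre-change tail of the total energy is slowly varying. If only the mean energy is infinite, the excess delay obeys a sharp integral test. It is at most $\log J^*+(1+\varepsilon)\log\log J^*$ outside a set of false alarm levels of finite logarithmic measure, and for a suitable bounded signal it is at least $\log J^*+\log\log J^*$ at every large level. On the exceptional set even first-order optimality can fail. For one sensor and any signal, a rule that meets the nominal delay bound of the CUSUM has at most twice its mean energy to false alarm, and the factor two cannot be improved.

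**Keywords: Kullback–Leibler divergence, CUSUM, finite energy, quickest detection**

## I. INTRODUCTION

Our subject is the detection of a signal that reaches $N$ sensors at possibly different times and that may die out. Consider sensors mounted on a mechanical structure. The source of a vibration can be exhausted, or shut off by a controller that reacts to the sensor readings. The total energy of the signal is then a random variable that depends on the observations and may be finite.

The existing optimality theory excludes this situation. For one sensor, Moustakides [2] proved that the CUSUM is exactly optimal under a Kullback–Leibler criterion, assuming that the energy is infinite almost surely. Chronopoulou and Fellouris [3] extended the result to fractional models under the same assumption. For $N$ coupled sensors with a common signal, Hadjiliadis, Schaefer and Poor [1] showed that the minimum of $N$ CUSUMs has excess delay at most $\log N+o(1)$. Their result is the one closest to ours. Both it and its extension to unequal strengths [4] keep the energy assumption. Bounded excess delay is also known for constant drifts [5], [6] and for observations that are i.i.d. before and after the change [7], where the assumption holds automatically.

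In this paper we keep the model and the criterion of [1], including the common signal, and remove the energy assumption. The asymptotic problem makes sense exactly when the pre-change mean energy is infinite. Within that class, we show that the theorem of [1] extends to slowly varying energy tails and that it fails in general. Our main result, Theorem 3, identifies the rate at which the excess delay can grow. We know of no earlier bounds of this kind.

Two ingredients are borrowed. Lemma 2 is a conditional form of the lower bound in [2] and is proved by the same method. The exceptional set in Theorem 3 arises as in Borel's growth lemma [10]. Our examples also exploit the fact that rare long runs can dominate a mean run length, which Mei [8] and Ramdas [9] have stressed for other models.

The next section formulates the problem and derives the results from three lemmas. We then discuss open questions. The lemmas and the examples are proved in the Appendix.

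## II. FORMULATIONS & RESULTS

We observe $Z=(Z^{(1)},\dots,Z^{(N)})$, with right-continuous natural filtration $\{\mathcal F_t\}$ and dynamics

$$dZ^{(i)}_t=\alpha_t\mathbf 1_{\{t>\tau_i\}}\,dt+dw^{(i)}_t .$$

The $w^{(i)}$ are independent standard Brownian motions. The *signal* $\alpha$ is a progressively measurable functional of all $N$ paths. The change points $\tau=(\tau_1,\dots,\tau_N)\in[0,\infty]^N$ are deterministic and unknown, and $\tilde\tau=\min_i\tau_i$. We write $P_\tau$ for the law of $Z$, and $P_\infty$ when there is no change. Let

$$A_t=\frac12\int_0^t\alpha_s^2\,ds,\qquad u^{(i)}_t=\int_0^t\alpha_s\,dZ^{(i)}_s-A_t .$$

We assume that $A_t<\infty$ for finite $t$, and that $P_\tau$ has density $\exp\sum_i(u^{(i)}_t-u^{(i)}_{t\wedge\tau_i})$ with respect to $P_\infty$ on $\mathcal F_t$. Both hold for bounded signals. The energy assumption of [1]–[4] is that $A_\infty=\infty$ almost surely, and we do not make it.

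Stopping rules may take the value $\infty$. The delay of a rule $T$ and the optimal delay are

$$J(T)=\sup_{\tau:\ \tilde\tau<\infty}\operatorname{ess\,sup}E_\tau\{(A_T-A_{\tilde\tau})^+\mid\mathcal F_{\tilde\tau}\},\qquad J^*(\gamma)=\inf\{J(T):E_\infty A_T\ge\gamma\}.$$

The $N$-CUSUM rule is

$$T_h=\inf\{t:\max_i y^{(i)}_t\ge h\},\qquad y^{(i)}_t=u^{(i)}_t-\inf_{s\le t}u^{(i)}_s .$$

Put $\Gamma(h)=E_\infty A_{T_h}$ and $f(x)=e^x-x-1$.

**Lemma 1.** *For every signal, all $h'>h>0$ and every stopping time $\sigma$,*

$$J(T_h)\le f(-h),\qquad \Gamma(h)\le f(h),\qquad \Gamma(h')-\Gamma(h)\le f(h')-f(h),$$

$$f(h)\,P_\infty(T_h\le\sigma,\ T_h<\infty)\le N\,E_\infty A_{T_h\wedge\sigma}.\tag{1}$$

**Lemma 2.** *For every signal, if $J(T)\le f(-\nu)$ with $\nu\ge0$, then every stopping time $\sigma$ satisfies*

$$E_\infty\{(A_T-A_\sigma)\mathbf 1_{\{\sigma<T\}}\}\le f(\nu)\,P_\infty(\sigma<T).\tag{2}$$

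**Proof:** See Appendix A.

The function $\Gamma$ is therefore continuous, and it increases from $0$ to $E_\infty A_\infty$. Thus every false alarm level $\gamma$ is feasible if and only if

$$E_\infty A_\infty=\infty.\tag{3}$$

Under (3), let $h_\gamma$ be the least solution of $\Gamma(h)=\gamma$. This is the best feasible threshold, because $J(T_h)$ is nondecreasing in $h$. The excess delay of the $N$-CUSUM is

$$\Delta(\gamma)=J(T_{h_\gamma})-J^*(\gamma).$$

Taking $\sigma=0$ in (2) shows that $J^*(\gamma)\ge\log\gamma-1$.

We begin with a comparison that needs no condition on the energy.

**Theorem 1.** *(a) For every signal, every $h>0$ and every rule with $J(T)\le f(-\nu)$, $\nu\ge0$,*

$$E_\infty A_T\le\Big(1+\frac{Nf(\nu)}{f(h)}\Big)\Gamma(h).\tag{4}$$

*Under (3), it follows that for $0<\varepsilon\le N$,*

$$J(T_{h_\gamma})\le J^*((1+\varepsilon)\gamma)+\log(N/\varepsilon).\tag{5}$$

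*(b) For $N=1$ the factor in (4) is asymptotically sharp. Fix $x\in\mathbb R$ and let $h=\nu+x$. For each large $\nu$ there are a bounded signal and a rule $T$ with $J(T)\le f(-\nu)$ and $J(T_h)=f(-h)$, such that $E_\infty A_T/\Gamma(h)\to1+e^{-x}$ as $\nu\to\infty$.*

**Proof:** By (2) with $\sigma=T_h$,

$$E_\infty A_T\le\Gamma(h)+f(\nu)P_\infty(T_h<\infty).$$

Now (1) with $\sigma=\infty$ gives (4).

For (5), let $E_\infty A_T\ge(1+\varepsilon)\gamma$ and $J(T)=f(-\nu)$, and put $h=\nu+\log(N/\varepsilon)$. Since $e^{-x}f(x)$ increases on $[0,\infty)$, we have $f(h)\ge Nf(\nu)/\varepsilon$. Then (4) gives $\Gamma(h)\ge\gamma$. Hence $J(T_{h_\gamma})\le f(-h)\le f(-\nu)+\log(N/\varepsilon)$.

Part (b) is proved in Appendix D. ∎

The case $x=0$ gives the factor two stated in the abstract. With infinite energy the corresponding factor is one [2].

Next we consider energies with a regular tail. Let

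$$G(t)=P_\infty(A_\infty>t),\qquad M(t)=\int_0^tG(s)\,ds=E_\infty(A_\infty\wedge t).$$

No assumption is made on how $A_\infty$ depends on the observations.

**Theorem 2.** *Suppose that $G$ is regularly varying at infinity with index $-a$, where $0\le a<1$. Define $t_\gamma$ by $M(t_\gamma)=\gamma$, and let $b(a)=\frac a{1-a}\log\frac1a$, with $b(0)=0$. Then, as $\gamma\to\infty$,*

$$\log t_\gamma-1-b(a)-o(1)\le J^*(\gamma)\le J(T_{h_\gamma})\le\log t_\gamma-1+b(a)+\log\frac N{1-a}+o(1).$$

*In particular $J^*(\gamma)\sim(\log\gamma)/(1-a)$ and $\Delta(\gamma)=O(1)$. If $a=0$, then $\Delta(\gamma)\le\log N+o(1)$.*

**Proof:** Karamata's theorem [11] states that $tG(t)/M(t)\to1-a$. Hence, for fixed $s>0$,

$$M(st_\gamma)\sim s^{1-a}\gamma,\qquad G(st_\gamma)\sim(1-a)s^{-a}\gamma/t_\gamma .$$

Let $E_\infty A_T\ge\gamma$ and $J(T)=f(-\nu)$. Applying (2) at the first time that $A$ exceeds $t$ gives $\gamma\le M(t)+f(\nu)G(t)$. With $t=st_\gamma$ and $s<1$, this becomes

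$$f(\nu)\ge(1+o(1))\,t_\gamma\,\frac{s^a-s}{1-a}.$$

The supremum of the last fraction over $s$ is $e^{-b(a)}$. Since $f(-\nu)\ge\log f(\nu)-1$, the lower bound follows.

For $h=h_\gamma$, inequality (1) gives

$$M(t)\le\gamma+tP_\infty(T_h<\infty)\le\gamma\,(1+Nt/f(h)).$$

With $t=st_\gamma$ and $s>1$, this becomes

$$f(h)\le(1+o(1))\,Nt_\gamma\,\frac s{s^{1-a}-1}.$$

The infimum of the last fraction over $s$ is $e^{b(a)}/(1-a)$. Finally, $J(T_h)\le f(-h)=\log f(h)-1+o(1)$. ∎

The case $a=0$ contains Theorem 1 of [1]. It also covers every signal with $P_\infty(A_\infty=\infty)>0$, and some whose energy is almost surely finite. For an example with $a=1/2$, take a constant drift that is shut off when $\sum_iZ^{(i)}$ first reaches $-1$. There $J^*(\gamma)=2\log\gamma+O(1)$.

Under (3) alone, no constant bound on $\Delta$ is possible. The following construction is the main step in showing this.

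**Lemma 3.** *Let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing, with*

$$\sup_{v\ge1}\{\psi(2v)-\psi(v)\}<\infty,\qquad\int_1^\infty e^{-\psi(v)}dv=\infty.\tag{6}$$

*For every $N$ there are a signal with values in $\{0,\sqrt2\}$ and numbers $\gamma_n\uparrow\infty$ such that $P_\infty(A_\infty<\infty)=1$, condition (3) holds, and for all large integers $n$,*

$$\Gamma(n)\le\gamma_{n-1},\qquad J(T_n)\ge n-3,\qquad J^*(\gamma_n)\le n-3-\psi(n).$$

*If $\psi$ is constant, $\gamma_n$ grows at least exponentially.*

**Proof:** See Appendix C.

A set $\mathcal E\subset[1,\infty)$ has *finite logarithmic measure* if $\int_{\mathcal E}d\gamma/\gamma<\infty$.

**Theorem 3.** *Let $N\ge1$, and let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing.*

*(a) If $\int_1^\infty e^{-\psi}<\infty$, then for every signal satisfying (3),*

$$\Delta(\gamma)<\psi(J^*(\gamma))$$

*for all $\gamma\ge1$ outside a set of finite logarithmic measure.*

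*(b) If $\psi$ satisfies (6), there is a bounded signal satisfying (3) for which*

$$\Delta(\gamma)\ge\psi(J^*(\gamma))\quad\text{for all large }\gamma .$$

*For constant $\psi$, this signal also has $J^*(\gamma)=O(\log\gamma)$.*

**Proof:** (a) The sets $I_n=\{\gamma\ge1:n\le J^*(\gamma)<n+1\}$ are bounded intervals that cover $[1,\infty)$. The numbers $\varepsilon_n=Ne^{1-\psi(n)}$ are summable. If $n$ is large and both $\gamma$ and $(1+\varepsilon_n)\gamma$ lie in $I_n$, then (5) gives

$$\Delta(\gamma)<1+\log(N/\varepsilon_n)=\psi(n)\le\psi(J^*(\gamma)).$$

The rest of $I_n$ has logarithmic measure at most $\varepsilon_n$.

(b) Take the signal of Lemma 3, and let $\gamma_{n-1}<\gamma\le\gamma_n$. Then $h_\gamma>n$, so $J(T_{h_\gamma})\ge n-3$. Also $J^*(\gamma)\le n-3-\psi(n)$. Hence $\Delta(\gamma)\ge\psi(n)\ge\psi(J^*(\gamma))$. For constant $\psi$ we have $n=O(\log\gamma)$. ∎

*Remark:* Part (b) applies to a function equal to $\log v+\log\log v$ for large $v$. Part (a) applies to one equal to $\log v+(1+\varepsilon)\log\log v$ for large $v$. In particular, for every signal satisfying (3), the $N$-CUSUM is first-order optimal outside a set of finite logarithmic measure.

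The exceptional set cannot be removed, however weak a bound we ask for.

**Theorem 4.** *For every $N$ and every function $\Phi:(0,\infty)\to(0,\infty)$, there are a bounded signal satisfying (3) and levels $\gamma_k\to\infty$ such that*

$$J^*(\gamma_k)\sim\log\gamma_k,\qquad J(T_{h_{\gamma_k}})\ge\Phi(\gamma_k).$$

**Proof:** See Appendix E.

## III. CONCLUSIONS AND FUTURE WORKS

For a signal common to all sensors, the $\log N$ bound of [1] holds whenever the energy tail is slowly varying. The excess delay stays bounded for regularly varying tails of index greater than $-1$. If only the mean energy is known to be infinite, the sharp guarantee is an excess of about $\log J^*$, and it holds only outside an exceptional set of false alarm levels.

The failure has a simple cause. The CUSUM stops on every path whose likelihood ratio reaches a given height. When the lifetime of the signal depends on the observations, some of these paths carry far more future energy than others, and a better rule lets them continue.

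Two questions remain. We have proved the factor in (4) sharp only for $N=1$. We also do not know the best constant bound on $\Delta$ in Theorem 2 when $0<a<1$.

## IV. APPENDIX

### A. Proofs of Lemmas 1 and 2

Let $F\in C^2$ with $F'(0)=0$. By Itô's rule,

$$F(y^{(i)})-\int(F''-F')(y^{(i)})\,dA$$

is a $P_\infty$-local martingale. Under $P_\tau$, the same holds after $\tau_i$ with $F''+F'$ in place of $F''-F'$. In particular, $f(y^{(i)})-A$ is a local martingale without a change, and $f(-y^{(i)})-A$ is one after $\tau_i$.

*Lemma 1.* Localize and stop these processes. The second one, for a sensor that changes first, gives $J(T_h)\le f(-h)$. The first gives $\Gamma(h)\le f(h)$. Applied between $T_h$ and $T_{h'}$ to a sensor that is at level $h$ at time $T_h$, it gives the bound on $\Gamma(h')-\Gamma(h)$. Summing it over the sensors and using Fatou's lemma gives (1).

*Lemma 2.* We follow the method of [2]. Write $u=u^{(1)}$ and $D=f(-\nu)$. A change in sensor 1 alone, at a deterministic time $\rho$, gives

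$$E_\infty\Big\{\int_\rho^\infty\mathbf 1_{\{t<T\}}e^{u_t-u_\rho}dA_t\ \Big|\ \mathcal F_\rho\Big\}\le D\,\mathbf 1_{\{\rho<T\}}.\tag{7}$$

This extends to stopping times $\rho$ with countably many values. It then extends to all stopping times, by approximation from above and Fatou's lemma. It also holds with $T$ replaced by any smaller stopping time.

From now on, restrict all expectations to $\{\sigma<T\}$. For $t\ge\sigma$ put

$$L_t=u_\sigma-\inf_{\sigma\le s\le t}u_s,\qquad Y_t=u_t-u_\sigma+L_t .$$

Let $T'$ be the minimum of $T$ and the first $t\ge\sigma$ at which $(t-\sigma)+(A_t-A_\sigma)+|u_t-u_\sigma|\ge n$. Since $L$ grows only when $Y=0$,

$$e^{Y_t}=e^{u_t-u_\sigma}+\int_\sigma^te^{u_t-u_s}\,dL_s .$$

Apply (7) to $T'$ at $\sigma$ and at the times $\inf\{t:L_t>l\}$, and integrate over $l>0$. Since $e^Y-L$ is a local martingale, we obtain

$$E_\infty\int_\sigma^{T'}e^{Y_t}dA_t\le D\,E_\infty(1+L_{T'})=D\,E_\infty e^{Y_{T'}}.$$

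By Itô's rule the left side equals $E_\infty\{e^{Y_{T'}}f(-Y_{T'})\}$.

For $y\ge0$ we have

$$f(y)-f(\nu)\le e^y\,(f(-y)-D).$$

Indeed, the right side minus the left side vanishes at $y=\nu$, and its derivative $e^y(f(-y)-D)$ has the sign of $y-\nu$. Therefore

$$E_\infty(A_{T'}-A_\sigma)=E_\infty f(Y_{T'})\le f(\nu)P_\infty(\sigma<T).$$

Letting $n\to\infty$ proves (2). ∎

### B. The reference model

The *reference model* has the constant signal $\sqrt2$, so that $A_t=t$ and the sensors are independent. Our examples have the form

$$\alpha_t=\sqrt2\,\mathbf 1_{\{t<\zeta\}}$$

for a stopping time $\zeta$. Their laws agree with those of the reference model up to $\zeta$. Thus $E_\infty A_T=E_\infty(T\wedge\zeta)$, and $J(T)$ is the delay of $T\wedge\zeta$ in the reference model. All statistics below are computed in the reference model.

Write $u=u^{(1)}$, $y=y^{(1)}$, $P=P_\infty$ and $E=E_\infty$. The process $u$ has variance $2$ per unit time. Its drift is $-1$ before its change and $+1$ after it. After the change, let $\rho_b$ be the time that $u$ needs to rise by $b$. It has mean $b$ and variance $2b$, and is asymptotically normal. After the change, the probability that $u$ ever falls $b$ below its current value is $e^{-b}$.

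Let $\theta_0=0$. Let $\theta_j$ be the first return of $y$ to $0$ after its first visit to $1$ following $\theta_{j-1}$. We call the path on $[\theta_{j-1},\theta_j]$ the $j$th *cycle*, and $t-\theta_{j-1}$ its *age*. Under $P$ the cycles are i.i.d. Their duration has finite variance and mean $\mu=f(1)+1=e-1$, and

$$P(\text{a cycle reaches }b)=\frac{e-1}{e^b-1},\qquad b\ge1.\tag{8}$$

We need one more estimate. Suppose that all $N$ statistics start in $[0,1]$ and that only sensor 1 has changed. Then, for large $h$,

$$T_h\text{ has mean at least }h-2\text{ and second moment }O(h^2).\tag{9}$$

To see this, note that the passage time of sensor 1 is at most $\rho_h$ and has mean at least $f(-h)-f(-1)\ge h-3/2$. The other sensors are independent of it. As in (1), they reach $h$ by time $t$ with probability at most $N(1+t)/f(h)$. They therefore lower the mean by $O(h^2e^{-h})$.

### C. Proof of Lemma 3

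Put $x_k=\psi(k)+K_0$. By (6), $x_k=O(\log k)$ and $\sum_ke^{-x_k}=\infty$. Below, $c$ and $C$ are positive constants that depend only on $N$ and on the supremum in (6). We choose first a large constant $K$, then a large $K_0\ge4K+4$, and finally let $n$ be large.

**1) The signal.** For an integer $k\ge2$, call a cycle *$k$-fast* if it reaches level $k$ at an age at most $k-k^{1/3}$. Its *mark* is the largest such $k$, or $0$ if there is none. Let $q_k$ be the probability that the mark is at least $k$. Then

$$ce^{-k}\le q_k\le Ce^{-k}.\tag{10}$$

The upper bound follows from (8). For the lower bound, a cycle reaches level $1$ by age $1$ with positive probability. From there, under the changed law, it never returns to $0$ with probability $1-1/e$. It rises by $k-1$ within time $k-k^{1/3}-1$ with probability tending to $1/2$. For large $k$, both happen with probability at least $1/8$. The likelihood ratio on reaching $k$ is $e^{k-1}$, which gives (10).

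Define

$$d_k=\lceil e^{k-x_k}\rceil,\qquad\ell_0=1,\qquad\ell_k=\ell_{k-1}+d_k,\qquad\delta_k=d_kq_k .$$

Then $\ell_k\le Ce^k$ for all $k$, and $\ell_k\le Ce^{k-x_k}$ for large $k$. Also $ce^{-x_k}\le\delta_k\le C(e^{-x_k}+e^{-k})$. For large $K_0$ it follows that

$$\prod_{k<j\le k'}(1+\delta_j)\le Ce^{(k'-k)/32},\qquad k\le k'.\tag{11}$$

Let $H_j$ be the largest mark among the first $j$ cycles, and set

$$\kappa=\min\{j\ge1:j\ge\ell_{H_j}\},\qquad\zeta=\theta_\kappa .$$

Thus a cycle of mark $k$ keeps the signal alive at least until $\ell_k$ cycles have been completed. A finite $\kappa$ takes values in $\{\ell_0,\ell_1,\dots\}$. Moreover, $\kappa>\ell_{k-1}$ if and only if one of the first $\kappa\wedge\ell_{k-1}$ cycles has mark at least $k$.

Let $p_k=P(\kappa>\ell_{k-1})$ and $g_k=E(\kappa\wedge\ell_k)$. Then $g_0=1$ and $g_k-g_{k-1}=d_kp_k$. If $j_k$ is the index of the first cycle with mark at least $k$, independence gives

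$$p_k=q_k\,E(\kappa\wedge\ell_{k-1}\wedge j_k).$$

The expectation lies between $g_{k-1}-\ell_{k-1}p_k$ and $g_{k-1}$. Since $q_k\ell_{k-1}\le C$, we obtain

$$p_k\le q_kg_{k-1},\qquad c\,\delta_kg_{k-1}\le g_k-g_{k-1}\le\delta_kg_{k-1}.\tag{12}$$

Hence $g_k\uparrow\infty$, exponentially fast if $\psi$ is constant. By (10)–(12), $p_k\to0$. So $\zeta<\infty$ almost surely under $P$, while Wald's identity gives $E\zeta=\infty$. Put $\gamma_k=\mu g_k$.

**2) The $N$-CUSUM.** If $\kappa>\ell_{n-1}$, one of the first $\ell_{n-1}$ cycles reaches level $n$. Hence $T_n\wedge\zeta\le\theta_{\kappa\wedge\ell_{n-1}}$, and so $\Gamma(n)\le\gamma_{n-1}$.

With positive probability, all of the following hold at time $n$:

- exactly one cycle has ended, and its mark is at least $n/2$;
- no statistic has reached level $n$;
- all statistics lie in $[0,1]$.

On this event $\kappa\ge n$. Let sensor 1 alone change at time $n$. Each new cycle then ends with probability $1/e$, so $\zeta<\infty$ has conditional probability at most $e^{2-n}$. By (9) and the Cauchy–Schwarz inequality, $J(T_n)\ge n-3$.

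**3) A competing rule.** Put

$$x=x_n,\qquad w=\lceil4x\rceil,\qquad m=n-w,\qquad D=n-x+K,$$

so that $m<D<n+K$. Call the first $\ell_{n-2w}$ cycles *early* and the others *late*. Let $S_1$ be the first time at which one of the following occurs:

- in an early cycle, $y$ reaches $n+K$;
- in an early cycle, both $y$ and the age are at least $m$;
- in a late cycle, $y$ reaches $D$.

Let $S_2$ be the first time that one of $y^{(2)},\dots,y^{(N)}$ reaches $D$, with $S_2=\infty$ if $N=1$. Set $S=S_1\wedge S_2$. We shall prove that

$$J(S)\le D+1,\qquad E(S\wedge\zeta)\ge\gamma_n.\tag{13}$$

Since $D+1\le n-3-\psi(n)$, this will complete the proof.

**4) The delay of $S$.** If a sensor other than the first changes at $\tilde\tau$, the delay is at most $f(-D)\le D$. Suppose that sensor 1 changes at time $s=\tilde\tau$, and measure the times $\rho_b$ from $s$. Since $y_t\ge u_t-u_s$, we always have $S_1-s\le\rho_{n+K}$.

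Let $r=\log^2n$. Outside an event of probability $e^{-r}$, the process $u$ stays above $u_s$ after time $s+\rho_r$, so the cycle in progress at that time never ends. The excluded event contributes $O(ne^{-r/2})=o(1)$ to the delay.

If that cycle is late, then $S_1-s\le\rho_D$. If it is early, then

$$S_1-s\le\rho_m+\mathbf 1_{\{\rho_m-\rho_r<m\}}(\rho_{n+K}-\rho_m).$$

Condition on $\mathcal F_{s+\rho_r}$. The first bound has mean $\rho_r-r+D$. The indicator in the second has probability tending to $1/2$. For large $n$, the second bound therefore has mean at most

$$\rho_r-r+m+\tfrac23(w+K)\le\rho_r-r+D .$$

Since $\rho_r$ has mean $r$, we obtain $J(S)\le D+1$.

**5) The cycles lost by $S_1$.** Call a cycle *bad* if it meets one of the stopping conditions of $S_1$. This depends only on that cycle and its index. Let $\beta$ be the index of the first bad cycle, and put

$$\Lambda_k=\sum_{j\le\ell_k}P(\beta<j\le\kappa)=g_k-E(\kappa\wedge\ell_k\wedge\beta).$$

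Fix $1\le k\le n+1$ and write $\epsilon_k=e^{-K-(n-k)/16}$. We need three estimates.

*(i) An early cycle with mark at least $k$ is bad with conditional probability at most $C\epsilon_k$.*

By (8) and (10), it reaches $n+K$ with conditional probability at most $Ce^{k-n-K}$. Otherwise it is $k'$-fast for some $k'\in[k,n+K)$. Since $w=O(\log n)$, it then reaches $k'$ at an age at most $m-n^{1/3}/2$.

For the cycle to be bad, the increment of $u$ from that moment must be at least $m-k'$ at some time at least $n^{1/3}/2$ later. By the maximal inequality for the martingale $e^{u_t/2+t/4}$, this has probability at most $\exp((k'-m)/2-n^{1/3}/8)$. Multiply by $Ce^{-k'}$, sum over $k'\ge k$, and divide by $q_k$. The result is at most

$$Ce^{(k-n)/2}\,e^{w/2-n^{1/3}/8}\le C\epsilon_k .$$

*(ii) The expected number of bad cycles among the first $\ell_k$ is at most $C\epsilon_k$.*

By (8), this number is at most

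$$C\ell_{k\wedge(n-2w)}\,e^{-m}+C\ell_k\,e^{-D}.$$

The first term is at most $Ce^{w-\max(n-k,\,2w)}\le Ce^{-w/2-(n-k)/4}$, and $w/2\ge K$. For the second term, use $\ell_k\le Ce^{k-x}$ when $k\ge n/2$ and $\ell_k\le Ce^k$ when $k<n/2$. In both cases it is at most $Ce^{-K-(n-k)/2}$.

*(iii) The sum of $P(j\le\kappa)$ over late indices $j\le\ell_{k-1}$ is at most $C\epsilon_kg_{k-1}$.*

The sum is empty unless $k-1>n-2w$. In that case it equals $g_{k-1}-g_{n-2w}$, which by (12) is at most $Cwe^{-x}g_{k-1}$. Since $n-k\le8x+2$ and $x\ge4K$, we have $we^{-x}\le C\epsilon_k$.

We now combine these estimates. First,

$$\Lambda_k-\Lambda_{k-1}\le d_k\,P(\kappa>\ell_{k-1},\ \beta<\ell_k).$$

On the event in this probability, some cycle $j\le\kappa\wedge\ell_{k-1}$ has mark at least $k$. The events $\{j\le\kappa\}$ and $\{\beta<j\}$ depend only on earlier cycles. Sum over $j$ and distinguish three cases.

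- The case $\beta<j$ contributes at most $q_k\Lambda_{k-1}$.
- The case $\beta=j$ contributes at most $Cq_k\epsilon_kg_{k-1}$, by (i) and (iii).
- The case $j<\beta<\ell_k$ contributes at most $Cq_k\epsilon_kg_{k-1}$, by (ii).

Therefore

$$\Lambda_k\le(1+\delta_k)\Lambda_{k-1}+C\delta_k\epsilon_kg_{k-1},\qquad\Lambda_0=0 .$$

Iterating and using (11), we find

$$\Lambda_{n+1}\le Ce^{-K}g_n\sum_{k\le n+1}\delta_ke^{-(n-k)/32}\le Ce^{-K-x}g_n.\tag{14}$$

In the last step, $\delta_k\le Ce^{-x}$ for $k\ge n/2$, and the remaining terms sum to $O(e^{-n/64})=o(e^{-x})$.

**6) The mean energy of $S$.** Let $\kappa'=\kappa\wedge\ell_{n+1}$. Wald's identity gives

$$E\theta_{\kappa'\wedge\beta}=\mu(g_{n+1}-\Lambda_{n+1}).$$

At time $S_1$ the remainder of the current cycle has conditional mean $y_{S_1}\le n+K$. Also $P(\beta\le\kappa')\le Ce^{-m}g_{n+1}$. Hence

$$E(S_1\wedge\theta_{\kappa'})\ge\mu(g_{n+1}-\Lambda_{n+1})-o(e^{-x})\,g_n.\tag{15}$$

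The time $S_2$ is independent of sensor 1, and (1) gives $P(S_2\le t)\le Nt/f(D)$. By Wald's second identity, $E\theta_{\kappa'}^2\le CE\kappa'^2$. By (12),

$$E\kappa'^2\le1+2g_n\sum_{k\le n+1}\ell_k\delta_k\le Cg_ne^{n-2x}.$$

It follows that

$$E(\theta_{\kappa'}-S_2)^+\le\frac{N\,E\theta_{\kappa'}^2}{2f(D)}\le Ce^{-K-x}g_n.\tag{16}$$

Finally, (12) gives $g_{n+1}-g_n\ge ce^{-x}g_n$. Together with (14)–(16), this yields

$$E(S\wedge\zeta)\ge\mu g_n+\big(c-Ce^{-K}-o(1)\big)e^{-x}g_n .$$

For $K$ large, the right side is at least $\gamma_n$ for all large $n$. This proves (13) and Lemma 3. ∎

### D. Proof of Theorem 1(b)

Choose $\eta>0$, depending on $h$, so small that $f(h)P(\theta_1\le\eta)\to0$. Let $\zeta=\infty$ if $T_h<\theta_1$ or $\theta_1\le\eta$, and let $\zeta=\theta_1$ otherwise. Then

$$\Gamma(h)=E(T_h\wedge\theta_1)+o(1)\to\mu .$$

With positive probability $\theta_1\le\eta<T_h$ and $y_\eta$ is as small as we please. A change at time $\eta$ therefore shows that $J(T_h)=f(-h)$.

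Fix $B,K>0$ and put $s_0=h+B\sqrt h$. If $T_h>s_0$, let $T=s_0$. Otherwise, let $T$ be the first time after $T_h$ at which either $u$ reaches $u_{T_h}+K$, or a CUSUM restarted from zero at $T_h$ reaches $\nu$.

A change at or after $T_h$ has delay at most $f(-\nu)$. A change before $T_h$ has delay at most $K$ plus the mean of $\rho_h\wedge s_0$. By asymptotic normality, that mean is at most $h-c_B\sqrt h$ for some $c_B>0$. Hence $J(T)\le f(-\nu)$ for large $\nu$.

Under $P$, the process $u$ ever rises by $K$ with probability $e^{-K}$. The restarted CUSUM has mean run length $f(\nu)$ from zero, and at most $f(\nu)$ from any state. Therefore

$$E(T\wedge\zeta)\ge E(T_h\wedge\theta_1\wedge s_0)+P(T_h<\theta_1,\ T_h\le s_0)\,(1-e^{-K})f(\nu).$$

The first term tends to $\mu$. Changing measure from the first visit to level $1$ and using Chebyshev's inequality gives

$$P(s_0<T_h<\theta_1)\le e^{1-h}\big(8B^{-2}+o(1)\big).$$

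Together with (8), this shows that

$$\liminf_{\nu\to\infty}\frac{E(T\wedge\zeta)}{\Gamma(h)}\ge1+\big(1-O(B^{-2})\big)(1-e^{-K})e^{-x}.$$

Let $B$ and $K$ tend to infinity slowly with $\nu$. The matching upper bound is (4). ∎

### E. Proof of Theorem 4

Let $\alpha=0$ on $[0,1]$. Use the value of $Z^{(1)}_1$ to select branch $k\ge1$ with probability $\pi_k>0$, where $\sum_k\pi_k\le1$. If no branch is selected, the signal stays zero. In branch $k$, start the reference model at time $1$ and switch it off after a further time $R_k=T_{\nu_k}+1$. Put

$$\gamma_k=\sum_{j\le k}\pi_jER_j .$$

We choose the parameters inductively. By (1), $ER_k\ge f(\nu_k)/N$. Given $\pi_k$, take $\nu_k>\max(\nu_{k-1},k)$, with $\nu_0=0$, so large that $\log\gamma_k\ge(1-1/k)\nu_k$. Next take $b_k\ge\Phi(\gamma_k)+2$ large enough for (9). The number

$$e_k=\pi_kE(R_k-T_{b_k})^+$$

is positive, since a statistic can rise by any amount in half a unit of time. Require all later weights to satisfy $\sum_{j>k}\pi_j<e_k/f(b_k)$. Since $\gamma_k\to\infty$, condition (3) holds.

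Consider the rule that stops when the signal is switched off in branches $1,\dots,k$, and at time $1$ otherwise. Its mean energy is $\gamma_k$ and its delay is at most $\nu_k+1$. Together with $J^*(\gamma)\ge\log\gamma-1$, this gives $J^*(\gamma_k)\sim\log\gamma_k$.

On the other hand,

$$\Gamma(b_k)\le\gamma_k-e_k+f(b_k)\sum_{j>k}\pi_j<\gamma_k,$$

so $h_{\gamma_k}>b_k$. In a branch with $\nu_j\ge b_k$, the rule $T_{b_k}$ behaves as in the reference model. By (9), its delay is at least $b_k-2\ge\Phi(\gamma_k)$. ∎
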